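# Optimistic Optimization on Random Faces: The Price of an Unknown Effective Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embedding frees the regret of optimistic optimization on $[-1,1]^D$ from the dimension $D$ when the objective depends on a few coordinates. For an effective subspace in general position, earlier guarantees depend on $D$. This paper shows that the true cost in that case is $e^{I(x^*)}$, where $I(x^*)$ is an explicit relative entropy of the maximizer lying between $\|x^*\|_2^2/2$ and $\|x^*\|_2^2\ln 2$. We propose RFOO, which searches random faces of a hashed cube and needs neither the effective dimension nor the smoothness. It attains the rates of the underlying low-dimensional problem at this cost, up to polynomial and conditioning factors. A lower bound shows that no algorithm improves the exponent $I(x^*)$. The cost multiplies the low-dimensional complexity when the near-optimal sets have dimension at least one. Below that threshold, for an interior maximizer, it needs to be paid only once.

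## Introduction

**Problem.** We wish to maximize a function $f$ on $\mathcal X=[-1,1]^D$ from $n$ noiseless evaluations, all made inside $\mathcal X$. We fix any maximizer $x^*$. An algorithm that outputs $x(n)\in\mathcal X$ has *simple regret*
$$r_n=f(x^*)-f(x(n)).$$
The function varies only along an unknown subspace of dimension $k$, which may be far smaller than $D$. We ask how many more evaluations are needed because this subspace is unknown.

**Related Work.** Optimistic methods assume smoothness only around a maximizer, and their rates are governed by a near-optimality dimension $d_{no}$. Qian and Yu (2016) combined one such method, SOO (Munos 2011), with the Gaussian embedding of Wang et al. (2013). Their main theorem bounds the regret of the resulting algorithm, RESOO, by $O(n^{-1/(2d_{no})})$ if $d_{no}>0$ and by $e^{-\Omega(\sqrt n)}$ if $d_{no}=0$, with no dependence on $D$. SequOOL (Bartlett, Gabillon, and Valko 2019) improves the underlying rates to $\widetilde O(n^{-1/d_{no}})$ and $e^{-\Omega(n/\log n)}$.

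Replacing SOO by SequOOL leaves two restrictions. The embedding lemma behind RESOO assumes a coordinate subspace. Moreover, $d_{no}$ refers to the embedded function, which has flat directions whenever the embedding dimension exceeds $k$.

Later work has studied the box constraint more closely. Hashing embeddings stay feasible by construction (Nayebi, Munteanu, and Poloczek 2019), and their probability of containing an optimum has been computed for coordinate subspaces (Letham et al. 2020; Papenmeier, Nardi, and Poloczek 2022). For arbitrary subspaces, Cartis, Massart, and Otemissov (2023) show under a non-degeneracy condition that a feasible Gaussian embedding succeeds with positive probability, but this probability depends on $D$. Qian et al. (2026) adapt the embedding dimension in Bayesian optimization.

Another approach learns the subspace, from gradients (Cartis et al. 2024) or from function values. Sunkara and Tripathy (2025) run SequOOL on a learned subspace. Their bounds contain constants exponential in $D$, and their search region can extend outside $\mathcal X$. On the negative side, Doerr and Mayer (2019) show that recovering a ridge function on the cube can take $\Omega(e^{D/8})$ evaluations.

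**Our Contributions.** For $x$ in a cube, define
$$I(x)=\sum_i\phi(x_i),\qquad \phi(t)=\tfrac{1+t}{2}\ln(1+t)+\tfrac{1-t}{2}\ln(1-t).$$
This is the relative entropy of independent signs with mean $x$ with respect to uniform signs. It also governs which points lie in the convex hull of random cube vertices (Dyer, Füredi, and McDiarmid 1992). Throughout, put
$$b=k+I(x^*)+1,\qquad \tau=1-\|x^*\|_\infty ,$$
and let $\alpha$ be the smoothness exponent. We prove the following.

- For every subspace, a feasible random embedding of dimension exactly $k$ contains a maximizer with probability at least $e^{-I(x^*)}b^{-O(k)}$ (Lemma 3). The key step is a lower bound on the number of faces met by an affine section of a cube (Lemma 2).
- RFOO reaches regret $\varepsilon$ with $e^{I(x^*)}b^{O(k)}\kappa\cdot\widetilde O(\varepsilon^{-d_{no}})$ evaluations, where $d_{no}$ is measured in the effective subspace (Theorem 2). The conditioning factor $\kappa$ is always finite and at most $\tau^{-k}$. It equals $1$ for coordinate subspaces and is absent from the worst-case rate $d_{no}=k/\alpha$.
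- If $\alpha d_{no}\ge1$, every algorithm needs $e^{I(x^*)}b^{-O(k)}\cdot\Omega(\varepsilon^{-d_{no}})$ evaluations in the worst case (Theorem 3).
- If $\alpha d_{no}<1$ and $\tau>0$, the cost $e^{I(x^*)}$ is still unavoidable, but it can be made additive (Theorem 4).

The remaining sections recall SequOOL, construct RFOO, analyze its regret and optimality, and work out examples.

## Sequential Optimistic Optimization

We use SequOOL (Bartlett, Gabillon, and Valko 2019) on the dyadic partition of $[-1,1]^d$. The cells of depth $h$ are cubes of side $2^{1-h}$, and the value of a cell is the objective at its center. To *open* a cell is to evaluate its $2^d$ children.

Given an integer $H\ge1$, SequOOL first opens the root. Then, for $h=1,\dots,H$, it opens the $\lfloor H/h\rfloor$ evaluated cells of depth $h$ with the highest values, or all of them if there are fewer. It outputs the best point seen. The number of evaluations is at most
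$$2^d\bigl(1+H(1+\ln H)\bigr)\le 2^{d+1}H\ln(eH).$$

## RFOO

Unmarked norms are Euclidean or spectral. The constants hidden in $b^{O(k)}$ are universal. The series $\phi(t)=\sum_{j\ge1}t^{2j}/(2j(2j-1))$ gives $\phi'=\operatorname{artanh}$ and
$$t^2/2\le\phi(t)\le\min\{t^2\ln2,\ t^2/2+t^4/4\}.\tag{1}$$

**DEFINITION 1 (Effective Dimension)**
*A function $f$ has effective dimension $k\ge1$ if $f(x)=g(U^\top x)$ for some $g$ and some $U\in\mathbb R^{D\times k}$ with orthonormal columns. The column space $\mathcal V$ of $U$ is the effective subspace.*

Our embedding has two stages. The first is the count sketch (Charikar, Chen, and Farach-Colton 2002), which Nayebi, Munteanu, and Poloczek (2019) used for optimization. Draw independent uniform buckets $\pi(i)\in\{1,\dots,m\}$ and signs $\xi_i\in\{\pm1\}$. The *hashing matrix* $S\in\mathbb R^{D\times m}$ has entries $S_{ij}=\xi_i\mathbf 1[\pi(i)=j]$, and it maps $[-1,1]^m$ into $\mathcal X$. We show that it can reproduce the effective part of a given point exactly while nearly preserving $I$.

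**LEMMA 1**
*Let $m\ge2^{34}b^6$ and $W=U^\top S$. With probability at least $1/2$, all eigenvalues of $WW^\top$ lie in $[1/2,2]$, and there is $y^*\in[-1,1]^m$ with*
$$Wy^*=U^\top x^*,\qquad I(y^*)\le I(x^*)+1,\qquad \|y^*\|_\infty\le1-\tau/2 .$$

*Proof.* We start with a second-moment estimate. Fix a set $\mathcal B$ of buckets, and let $S'$ be $S$ with the columns in $\mathcal B$ set to zero. For unit vectors $u,v$,
$$u^\top S'S'^\top v-u^\top v=-\sum_iu_iv_i\mathbf 1[\pi(i)\in\mathcal B]+\sum_{i\ne l}u_iv_l\xi_i\xi_l\mathbf 1[\pi(i)=\pi(l)\notin\mathcal B].$$
The two sums are uncorrelated. The first has second moment at most $|\mathcal B|/m$ by Cauchy–Schwarz. The second has second moment at most $\sum_{i<l}(u_iv_l+u_lv_i)^2/m\le2/m$. Hence
$$\mathbb E\,(u^\top S'S'^\top v-u^\top v)^2\le(|\mathcal B|+2)/m.\tag{2}$$

By (1), $\|x^*\|^2\le2b$ and $(\|x^*\|+1)^2\le4b$. Let $\mathcal H=\{i:(x_i^*)^2>2^{-14}/b\}$, so that $|\mathcal H|\le2^{15}b^2$. Write $x^*=x'+x''$, with $x'$ supported on $\mathcal H$ and $x''$ on its complement. Consider four events.

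(i) The map $\pi$ is injective on $\mathcal H$. This fails with probability at most $|\mathcal H|^2/(2m)\le2^{-7}$.

(ii) $\|WW^\top-\mathrm{Id}\|_F\le1/2$. By (2) with $\mathcal B=\emptyset$, this fails with probability at most $8k^2/m\le2^{-7}$.

(iii) $\|S^\top x''\|_4\le1/4$. Since
$$\mathbb E\|S^\top x''\|_4^4\le\|x''\|_4^4+3\|x''\|^4/m\le2^{-13}+12b^2/m\le2^{-12},$$
this fails with probability at most $2^{-4}$.

For the last event, condition on the rows of $S$ indexed by $\mathcal H$, assume (i), and take $\mathcal B=\pi(\mathcal H)$ and $y'=S^\top x'$. Let $U''$ be $U$ with its rows in $\mathcal H$ set to zero. Let the columns of $Q$ be an orthonormal basis for the span of $x''$ and the columns of $U''$. Then $Q$ has at most $b$ columns and vanishes on the rows in $\mathcal H$. (If the span is trivial, take $y''=0$ below.) Put
$$G=Q^\top S'S'^\top Q,\qquad \omega=Q^\top Sy',\qquad \gamma=1/(16b).$$

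(iv) $\|G-\mathrm{Id}\|_F^2+\|\omega\|^2\le\gamma^2$. Applying (2) to the rows outside $\mathcal H$ gives $\mathbb E\|G-\mathrm{Id}\|_F^2\le b^2(|\mathcal H|+2)/m$. Also $\mathbb E\|\omega\|^2=\|Q\|_F^2\|y'\|^2/m\le b|\mathcal H|/m$. Thus (iv) fails with conditional probability at most $2^{25}b^6/m\le2^{-9}$.

All four events hold together with probability at least $1/2$. In that case define
$$y''=S'^\top QG^{-1}(Q^\top x''-\omega),\qquad y^*=y'+y''.$$
The vector $y'$ is supported on $\mathcal B$, and $y''$ vanishes there. Therefore $Sy^*$ agrees with $x^*$ on $\mathcal H$, and $Q^\top Sy^*=Q^\top x''=Q^\top x^*$. It follows that $U^\top(Sy^*-x^*)=0$.

Let $a=\|x''\|$. Since $\|S'^\top QG^{-1}\|^2=\|G^{-1}\|\le1/(1-\gamma)$, we have
$$\|y''\|^2\le\frac{(a+\gamma)^2}{1-\gamma}\le a^2+\frac{\gamma(a+1)^2}{1-\gamma}\le a^2+1.$$
Using $x''=QQ^\top x''$, we also have
$$\|y''-S'^\top x''\|=\bigl\|S'^\top QG^{-1}\bigl((\mathrm{Id}-G)Q^\top x''-\omega\bigr)\bigr\|\le\frac{\gamma(a+1)}{\sqrt{1-\gamma}}\le\frac14 .$$
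With (iii), this gives $\|y''\|_\infty\le\|y''\|_4\le1/2$. By (1),
$$I(y'')\le(a^2+1)/2+1/64\le I(x'')+1.$$
Finally, $I(y')=I(x')$ and $\|y^*\|_\infty\le\max\{1-\tau,1/2\}\le1-\tau/2$. ■

The second stage reduces the dimension from $m$ to $k$. A *$k$-face* $(J,\sigma)$ of $[-1,1]^m$ leaves a set $J$ of $k$ coordinates free and fixes each other coordinate $j$ at $\sigma_j\in\{\pm1\}$. Let $\iota_{J,\sigma}(v)$ be the point of this face with free coordinates $v\in[-1,1]^k$. Let $W_J$ be the submatrix of $W$ with columns in $J$, and call $J$ a *basis* if $\det W_J\ne0$.

By a theorem of Bárány and Lovász (1982), a generic central section of codimension $k$ meets at least $2^{m-k}$ of the $k$-faces. The next lemma is a counterpart for sections through an arbitrary point. The random vertex in its proof is distributed according to the Wachspress coordinates of that point, viewed through polar duality (Warren 1996; Ju et al. 2005).

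**LEMMA 2**
*Let $W\in\mathbb R^{k\times m}$ have rank $k<m$, let $y\in[-1,1]^m$, and put $t=1-\|y\|_\infty$ and $\Delta=\max_J|\det W_J|$. Call a $k$-face $(J,\sigma)$ good if it contains a point $v$ with $Wv=Wy$, and $J$ is a basis with $|\det W_J|\ge t^km^{-k-1}\Delta$. Then a uniformly random $k$-face is good with probability at least $e^{-I(y)}/(9m^{2k})$.*

*Proof.* Multiplying $W$ on the left by an invertible matrix and reflecting coordinates, we may assume that $W$ has orthonormal rows and that all $y_j\ge0$. Suppose first that $t>0$. We construct a distribution on faces and bound its entropy from both sides.

*A random vertex with mean $y$.* Let $P=\{v\in[-1,1]^m:Wv=Wy\}$. For $w\in\ker W$, set
$$\psi(w)=\max_{v\in P}\langle w,v-y\rangle .$$
This function is convex and Lipschitz, and $\psi(w)\ge t\|w\|$. Draw $w\in\ker W$ with density $e^{-\psi(w)}/\Lambda$, where $\Lambda$ is the normalizing constant. Almost surely the maximizer $V\in P$ is unique and $V-y=\nabla\psi(w)$. The gradient of $e^{-\psi}$ integrates to zero over $\ker W$, so
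$$\mathbb E\,V=y.\tag{3}$$

*A face containing the vertex.* For a basis $J$, let $r^J=w-W^\top W_J^{-\top}w_J$. This vector vanishes on $J$, and its orthogonal projection onto $\ker W$ is $w$. The projection from $\mathbb R^{J^c}$ to $\ker W$ has Jacobian $|\det W_J|$, because complementary minors of an orthogonal matrix have equal absolute values. For every $v\in P$,
$$\langle w,v-y\rangle=\langle r^J,v-y\rangle\le\sum_{j\notin J}\bigl(|r_j^J|-r_j^Jy_j\bigr).\tag{4}$$
Changing variables from $w$ to $r^J$ therefore shows that, for every basis $J$,
$$\Lambda\ge\Lambda_J:=|\det W_J|\prod_{j\notin J}\frac2{1-y_j^2}.$$

The linear program defining $\psi(w)$ has an optimal basic dual solution. That is, for some basis $J$ the right side of (4) equals $\psi(w)$. Choose the first such $J$ in a fixed order. Almost surely $r^J_j\neq0$ for all $j\notin J$, and equality in (4) then forces $V_j=\sigma_j:=\operatorname{sign}r^J_j$. Thus $V$ lies in the face $(J,\sigma)$.

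Let $\nu$ be the law of this face. The same change of variables, restricted to the orthant $\sigma$, gives
$$\nu(J,\sigma)\le\frac{|\det W_J|}{\Lambda}\prod_{j\notin J}\frac1{1-\sigma_jy_j}=\frac{\Lambda_J}{\Lambda}\prod_{j\notin J}\frac{1+\sigma_jy_j}2 .\tag{5}$$

*Upper bound on the entropy.* Let $J'$ attain $\Delta$. Since $t\le1-y_j^2\le1$,
$$\Lambda_J/\Lambda\le\Lambda_J/\Lambda_{J'}\le|\det W_J|/(t^k\Delta).$$
Sum (5) over $\sigma$ and over the at most $m^k$ bases that violate the determinant condition. This shows that the random face fails to be good with probability at most $1/m$. The cube has $3^m$ faces in all. So if $N$ is the number of good faces, the Shannon entropy of $\nu$ satisfies
$$\operatorname{Ent}(\nu)\le\ln2+\ln N+\tfrac1m\ln3^m=\ln(6N).$$

*Lower bound on the entropy.* By (5) and $\Lambda_J\le\Lambda$,
$$\operatorname{Ent}(\nu)\ge(m-k)\ln2-\sum_j\mathbb E\bigl[\mathbf 1[j\notin J]\ln(1+V_jy_j)\bigr].$$
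Let $p_j=\mathbb E\bigl[\mathbf 1[j\in J](1-V_j)/2\bigr]$, so that $\sum_jp_j\le k$. By (3),
$$\Pr(j\notin J,V_j=1)\le\frac{1+y_j}2,\qquad\Pr(j\notin J,V_j=-1)=\frac{1-y_j}2-p_j .$$
In particular $p_j\le1-y_j$. The $j$-th expectation is therefore at most
$$\phi(y_j)+p_j\ln\frac1{1-y_j}\le\phi(y_j)+p_j\ln\frac1{p_j}\le\phi(y_j)+p_j\ln m+\frac1{em}.$$
Hence $\operatorname{Ent}(\nu)\ge(m-k)\ln2-I(y)-k\ln m-1/e$.

As $6e^{1/e}<9$, the two bounds give $N\ge2^{m-k}m^{-k}e^{-I(y)}/9$. There are at most $m^k2^{m-k}$ faces of dimension $k$, which proves the claim for $t>0$.

If $t=0$, apply this result to $(1-1/l)y$ for $l=2,3,\dots$, noting that these points have $I$ at most $I(y)$. The same set of good faces occurs for infinitely many $l$. Their images under $W$ are closed, so these faces are good for $y$. ■

A *random face embedding* of dimension $d$ is the affine map
$$E(v)=S\,\iota_{J,\sigma}(v),\qquad v\in[-1,1]^d,$$
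where $S$ is a hashing matrix and $(J,\sigma)$ is an independent uniform $d$-face. Its values lie in $\mathcal X$, so no projection is needed.

To describe its conditioning, consider the matrices $A\in\{0,\pm1\}^{D\times k}$ with at most one nonzero entry per row. Let $\delta(\mathcal V)$ be the least nonzero value of $|\det(U^\top A)|$ among them, and define
$$\kappa=\min\{\tau^{-k},\ 1/\delta(\mathcal V)\}\in[1,\infty).$$
For a coordinate subspace these determinants are integers, so $\kappa=1$ wherever the maximizer lies.

**LEMMA 3**
*Let $m\ge2^{34}b^6$. With probability at least $e^{-I(x^*)}/(50m^{2k})$, a random face embedding of dimension $k$ satisfies*
$$U^\top E(v)=U^\top x^*+B(v-v^*)\quad\text{for all }v\in[-1,1]^k,\tag{6}$$
*where $v^*\in[-1,1]^k$, $\|B\|\le2$ and $|\det B|\ge m^{-4k}/\kappa$. In particular, $E(v^*)$ is a maximizer.*

*Proof.* Apply Lemma 2 to the $W$ and $y^*$ of Lemma 1. The face is good with overall probability at least $e^{-I(x^*)}/(18e\,m^{2k})$, and then (6) holds with $B=W_J$.

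The Cauchy–Binet formula gives $\Delta\ge(2m)^{-k/2}\ge m^{-k}$. Hence $|\det B|\ge(\tau/2)^km^{-2k-1}\ge\tau^km^{-4k}$. Since $B=U^\top S_J$ is nonsingular, we also have $|\det B|\ge\delta(\mathcal V)$. ■

Neither $k$ nor $I(x^*)$ is known in advance, so Algorithm 1 divides its budget among guesses $d$ and $q$ for them.

**Algorithm 1** Random Face Optimistic Optimization (RFOO)

**Input:** Budget $n$; integer confidence parameter $M\ge1$.

**Procedure:**

1. For positive integers $d,q$, define
$$m=2^{34}(d+q+1)^6,\qquad N=\lceil50Me^qm^{2d}\rceil,\qquad H=\Bigl\lfloor\frac{n}{4d^2q^2N\,2^{d+1}\ln(en)}\Bigr\rfloor .$$
2. For each of the finitely many pairs with $H\ge1$, draw $N$ independent random face embeddings of dimension $d$ with $m$ buckets.
3. For each embedding $E$ drawn, run SequOOL on $f\circ E$ with the corresponding $H$.
4. **Return** the best point evaluated, or $0$ if there is none.

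The pair $(d,q)$ uses at most $n/(4d^2q^2)$ evaluations, so the total is less than $n$.

## Theoretical Study

We first bound the regret of RFOO, and then examine when the factor $e^{I(x^*)}$ is necessary. Both assumptions are made in the effective subspace.

**ASSUMPTION 1 (One-sided Smoothness)**
*There are $L,\alpha>0$ such that $f(x^*)-f(x)\le L\|U^\top(x-x^*)\|^\alpha$ for all $x\in\mathcal X$.*

This follows from Assumption 1 of Qian and Yu (2016), with the same constants, if $\mathcal V$ is a coordinate subspace or if their inequality holds on $\mathbb R^D$. It allows $f$ to be discontinuous away from its maximizers. Let
$$Z_\rho=\{U^\top x:\ x\in\mathcal X,\ f(x)\ge f(x^*)-L\rho^\alpha\}.$$

**ASSUMPTION 2 (Intrinsic Near-optimality Dimension)**
*There are $C\ge1$ and $d_{no}\in[0,k/\alpha]$ such that, for all $\rho\in(0,1]$, the part of $Z_\rho$ in any unit ball can be covered by at most $C\rho^{-\alpha d_{no}}$ balls of radius $\rho$.*

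We write $\beta=\alpha d_{no}$. Assumption 2 always holds with $\beta=k$ and $C=3^k$.

### Regret of RFOO

The first theorem carries the analysis of Bartlett, Gabillon, and Valko (2019) over to a single embedding.

**THEOREM 1**
*Let $E:[-1,1]^k\to\mathcal X$ satisfy (6) with $v^*\in[-1,1]^k$, $\|B\|\le2$ and $\det B\ne0$. Put $K=(20k)^kC/|\det B|$. Under Assumptions 1 and 2, SequOOL with parameter $H\ge1$ on $f\circ E$ has regret at most $L(2\sqrt k\,2^{-s})^\alpha$ for every real $s\ge0$ with $Ks2^{\beta s}\le H$. Under Assumption 1 alone, the same holds with $K=1$ and $\beta=k$.*

*Proof.* Fix a nested sequence of cells containing $v^*$, and call them optimal. Put $\rho_h=2\sqrt k\,2^{-h}$. Under $U^\top E$, a cell of depth $h$ maps into the ball of radius $\rho_h$ around the image of its center. So the optimal cell of depth $h$ has value at least $f(x^*)-L\rho_h^\alpha$. We claim that at most $K2^{\beta h}$ cells of depth $h$ have a value this high.

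For $K=1$ and $\beta=k$ the claim is trivial. In the other case, if $\rho_h>1$, there are only $2^{kh}\le(2\sqrt k)^k\le K$ cells.

Suppose $\rho_h\le1$. The image of $[-1,1]^k$ lies in a ball of radius $2\sqrt k$, which $(5\sqrt k)^k$ unit balls cover. By Assumption 2, the images of the high-value cells lie in at most $(5\sqrt k)^kC2^{\beta h}$ balls of radius $2\rho_h$. Each ball has volume at most $(4\sqrt k)^k2^{(1-h)k}$. The images have disjoint interiors, and each has volume $|\det B|\,2^{(1-h)k}$. Comparing volumes proves the claim.

For $1\le h\le s$ we have $K2^{\beta h}\le H/h$, so by induction the optimal cell of depth $h$ is opened. The optimal cell of depth $\lfloor s\rfloor+1$ is therefore evaluated. ■

Our main result follows. It holds for every $D$ and every effective subspace.

**THEOREM 2**
*There is a universal constant $c$ with the following property. Let Assumptions 1 and 2 hold, and suppose that*
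$$\tilde n:=\frac{n}{M\,e^{I(x^*)}\,b^{ck}\,\kappa C\,\ln(en)}\ge1 .$$
*If $d_{no}>0$ and $\beta\tilde n\ge2$, then with probability at least $1-e^{-M}$ the regret of RFOO satisfies*
$$r_n\le L(4k)^{\alpha/2}\Bigl(\frac{\log_2(\beta\tilde n)}{\beta\tilde n}\Bigr)^{1/d_{no}} .$$
*If $d_{no}=0$, then with the same probability*
$$r_n\le L(4k)^{\alpha/2}\,2^{-\alpha\tilde n}.$$
*Under Assumption 1 alone, the first bound holds with $d_{no}=k/\alpha$ and with $\kappa C$ replaced by $1$.*

*Proof.* Consider the pair $d=k$, $q=\lfloor I(x^*)\rfloor+1$. For this pair, $2^{34}b^6\le m\le b^{O(1)}$ and $N\le Me^{I(x^*)}b^{O(k)}$. Put $\bar K=(20k)^km^{4k}\kappa C$, or $\bar K=1$ for the last assertion. If $c$ is large enough, the quantity rounded down to define $H$ is at least $2\bar K\tilde n\ge2$. So this pair is run, and $H\ge\bar K\tilde n$.

The probability that none of its $N$ embeddings satisfies the conclusion of Lemma 3 is at most
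$$\exp\bigl(-Ne^{-I(x^*)}/(50m^{2k})\bigr)\le e^{-M}.$$
For an embedding that does, $K\le\bar K$, so Theorem 1 applies whenever $s2^{\beta s}\le\tilde n$.

If $\beta=0$, take $s=\tilde n$. Otherwise define $s\ge0$ by $2^{\beta s}=\beta\tilde n/\log_2(\beta\tilde n)$. Then $\beta s\le\log_2(\beta\tilde n)$, so $s2^{\beta s}\le\tilde n$. ■

In the setting of Qian and Yu (2016), setting the irrelevant coordinates of $x^*$ to zero gives $e^{I(x^*)}\le2^k$, and $\kappa=1$. Their rates then improve to $\widetilde O(n^{-1/d_{no}})$ and $e^{-\Omega(n/\log n)}$, with the intrinsic $d_{no}$ and without a given bound on $k$. The better dependence on $n$ is due to SequOOL. The new content is the extension to all subspaces, with a factor $e^{I(x^*)}$ that we now show to be sharp.

### A Matching Lower Bound

Following Doerr and Mayer (2019), we hide a direction behind random signs. We choose its magnitudes so that the Chernoff exponent is exactly $I$.

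**THEOREM 3**
*Let $a\in[-1,1]^{D_0}$ be any vector with $I(a)\ge1$. Let $k\ge1$, $D\ge D_0+k-1$ and $b_a=k+I(a)+1$. Fix $L,\alpha>0$, $\beta=\alpha d_{no}\in[1,k]$ and $0<\rho\le1/(2b_a^3)$. Consider any randomized algorithm whose budget satisfies*
$$n+1\le\frac{e^{I(a)}\rho^{-\beta}}{110\cdot4^kb_a^3}.$$
*There is a function of effective dimension $k$ on which $r_n\ge L\rho^\alpha$ with probability at least $1/2$. This function satisfies Assumptions 1 and 2 with $C=(3\sqrt k)^k$, at a maximizer with*
$$I(x^*)\le I(a)+k,\qquad\|x^*\|_\infty\le\max\{\|a\|_\infty,1/2\}.$$

*Proof.* *The hidden direction.* Put $\lambda=1-b_a^{-2}$, $\theta_i=\operatorname{artanh}(\lambda a_i)$, $u=\theta/\|\theta\|$ and $\ell=\langle u,a\rangle$. For $0\le s<1$ we have $s\le\operatorname{artanh}s\le s/\sqrt{1-s}$. This gives $\lambda|a_i|\le|\theta_i|\le b_a\lambda|a_i|$, and hence $\ell\ge\|a\|/b_a\ge1/b_a$.

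Integrating the same inequality gives $\phi(1)-\phi(\lambda)\le2/b_a$. By the series for $\phi$,
$$I(a)-I(\lambda a)\le\|a\|^2\bigl(\phi(1)-\phi(\lambda)\bigr)\le4.$$
Draw uniform signs $\xi\in\{\pm1\}^{D_0}$, and define $U$ by
$$U^\top x=(z_0,z'),\qquad z_0=\sum_{i\le D_0}\xi_iu_ix_i,\qquad z'=(x_{D_0+1},\dots,x_{D_0+k-1}).$$
For each fixed $x\in\mathcal X$, Chernoff's bound yields
$$\Pr(z_0\ge\lambda\ell)\le e^{-\langle\theta,\lambda a\rangle}\prod_i\cosh\theta_i=e^{-I(\lambda a)}\le e^{4-I(a)}.\tag{7}$$

*The hidden peak.* Let $\gamma=(\beta-1)/(k-1)$ and $\mathcal K=[-\rho^{1-\gamma}/2,\rho^{1-\gamma}/2]^{k-1}$. If $k=1$, take $\gamma=0$ and omit $z'$ and $\mathcal K$. Independently of $\xi$, draw $z^*$ uniformly from
$$\bigl\{\ell-2\rho j:\ j=0,\dots,\lfloor\ell/(2\rho b_a^2)\rfloor-1\bigr\}\times\bigl(\mathcal K\cap(2\rho\mathbb Z)^{k-1}\bigr).$$
This set has at least $(4\rho b_a^3)^{-1}(\rho^{-\gamma}/4)^{k-1}=4^{-k}b_a^{-3}\rho^{-\beta}$ points. The open balls of radius $\rho$ around them are disjoint and lie in $\{z_0\ge\lambda\ell\}$. Define $f(x)=g(U^\top x)$, where
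$$g_0(z)=-L\max\{\rho,\operatorname{dist}(z',\mathcal K)\}^\alpha,\qquad g(z)=\max\{g_0(z),-L\|z-z^*\|^\alpha\}.$$
Outside the open ball of radius $\rho$ around $z^*$, we have $g=g_0\le-L\rho^\alpha$.

*The assumptions.* Let $x^*$ have coordinates $(z_0^*/\ell)\xi_ia_i$ for $i\le D_0$, followed by the last $k-1$ coordinates of $z^*$ and then by zeros. Then $U^\top x^*=z^*$, so $x^*$ attains the maximum value $0$. It has the stated properties, and Assumption 1 holds.

For $r<\rho$, the set $Z_r$ lies in one ball of radius $r$. For $\rho\le r\le1$, its part in a unit ball lies in a box with one side $2$ and $k-1$ sides $3r^{1-\gamma}$. At most $(3\sqrt k)^kr^{-\beta}$ cubes of side $2r/\sqrt k$ cover this box. Thus Assumption 2 holds.

*The algorithm.* Fix its random seed and answer its queries by $g_0(U^\top x)$, which depends on neither $\xi$ nor $z^*$. This produces $n+1$ fixed points, counting the output. By (7) and disjointness, each of them projects into the open ball around $z^*$ with probability at most $e^{4-I(a)}4^kb_a^3\rho^\beta$.

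Since $2e^4<110$, with probability at least $1/2$ none of them does. In that case the run on $f$ is identical and has regret at least $L\rho^\alpha$. Averaging over the seed, we obtain one pair $(\xi,z^*)$ as claimed. ■

For $\beta\ge1$, Theorems 2 and 3 determine the number of evaluations needed for regret $L\rho^\alpha$ at constant confidence. With $C=(3\sqrt k)^k$ and small $\rho$, it is
$$e^{I(x^*)}\rho^{-\beta}$$
in the worst case, up to logarithms and a factor $(b/\tau)^{O(k)}$. For $\beta=k$ this factor is only $b^{O(k)}$, even when the maximizer is on the boundary.

Lemma 3 is sharp in the same sense. Suppose an affine image of $[-1,1]^k$ in $\mathcal X$ contains a maximizer of the function above. Then one of its $2^k$ corners has $z_0\ge\lambda\ell$. By (7), an embedding drawn independently of $f$ succeeds with probability at most $2^ke^{4-I(a)}$.

### Small Near-optimality Dimension

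Take $\beta=1$ and $\rho=1/(2b_a^3)$ in Theorem 3. The resulting functions also satisfy Assumption 2 with $d_{no}=0$ and $C=2b_a^3(3\sqrt k)^k$. So $e^{I(a)}/(55\cdot4^k)-1$ evaluations can be necessary even when $d_{no}=0$. For $\beta<1$, however, this cost need not be paid again as the accuracy increases.

**THEOREM 4**
*Let Assumptions 1 and 2 hold with $\beta<1$, and let $\tau>0$. There are a universal constant $c$ and an algorithm, given $k,C,\beta,\tau$ and $q=\lfloor I(x^*)\rfloor+1$, with the following property. If*
$$n\ge Me^{I(x^*)}(Cb/\tau)^{ck/(1-\beta)},$$
*then the two regret bounds of Theorem 2 hold, under the same conditions on $\tilde n$ and with the same probability, for*
$$\tilde n=\frac{n}{M(b/\tau)^{ck}C\ln(en)}.$$

*Proof.* We describe a trial that succeeds with probability at least $1/4$. The algorithm runs $4M$ independent trials with equal budgets and returns the best point seen.

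Take $m$ as in Algorithm 1 for the pair $(k,q)$, draw $S$, and suppose that the conclusion of Lemma 1 holds. Put
$$t=\frac{\tau}{16m},\qquad\rho=\Bigl(\frac{t^2}{4Cm^2}\Bigr)^{1/(1-\beta)},\qquad N=\lceil C\rho^{-\beta}\rceil .$$
Let $\mathcal A\subset[-1,1]^k$ be a $\rho/4$-net with at most $\lceil4\sqrt k/\rho\rceil^k$ points.

*Step 1: approach the maximizers.* Draw $\lceil9m^{2k}e^{q+2}\rceil$ independent uniform $k$-faces. Let $Y$ consist of the points $(1-t)\iota_{J,\sigma}(a)$, for these faces and all $a\in\mathcal A$.

The point $y^*/(1-t)$ differs from $y^*$ by at most $t$ in each coordinate. Its coordinates have absolute value at most $1-\tau/4$, and $|\phi'|\le4/\tau$ on that range. Hence $I(y^*/(1-t))\le q+2$. By Lemma 2, with probability at least $1-1/e$ some $y^\circ\in Y$ satisfies $\|W(y^\circ-y^*)\|\le\rho/2$. Assume this as well.

*Step 2: estimate the constant directions.* For each $k$-set $J$, we build a matrix $\hat T\in[-1,1]^{k\times m}$ whose columns in $J$ form the identity. For $j\notin J$ and $a\in\mathcal A$, let $w_a\in\mathbb R^m$ equal $1$ at $j$, $-a$ on $J$, and $0$ elsewhere. Choose $(y,a)\in Y\times\mathcal A$ to maximize
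$$\min_{0\le i\le N}f\bigl(S(y+it\,w_a/N)\bigr),$$
and set the column $\hat T_j=a$. All these points are feasible, because $\|y\|_\infty\le1-t$. The step costs at most
$$m^{k+1}|Y||\mathcal A|(N+1)\le e^{I(x^*)}(Cb/\tau)^{O(k/(1-\beta))}$$
evaluations. For large $c$, this is at most half the budget of the trial.

Consider a set $J$ that maximizes $|\det W_J|$, and let $T=W_J^{-1}W$. By Cramer's rule, $T$ has entries in $[-1,1]$. Moreover, $Ww_a=W_J(T_j-a)$ and
$$\|W_J^{-1}\|=\|TW^\top(WW^\top)^{-1}\|\le\sqrt{2km}\le m.$$
For $y=y^\circ$ and $\|a-T_j\|\le\rho/4$, all test points project to within $\rho$ of $U^\top x^*$. By Assumption 1 and the choice of the winning pair, its $N+1$ test points therefore project into $Z_\rho$.

These projections lie in a unit ball, so by Assumption 2 two of them are within $2\rho$ of each other. Hence $t\|Ww_a\|/N\le2\rho$ for the winning $a$, and
$$\|T_j-\hat T_j\|\le2mN\rho/t\le4mC\rho^{1-\beta}/t=t/m .$$

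*Step 3: optimize on a short list.* For each $J$ and each $\zeta\in(t\mathbb Z)^k\cap[-m,m]^k$, look for a point $y$ with
$$\|y\|_\infty\le1-\tau/2,\qquad\|\hat Ty-\zeta\|_\infty\le t .$$
This is a linear program and uses no evaluations. If it is feasible, fix a solution $y$. Let $E(v)$ be the image under $S$ of $y$ with its coordinates in $J$ replaced by $v$. This gives at most $m^k(2m/t+1)^k=(b/\tau)^{O(k)}$ embeddings. Divide the remaining budget equally among them and run SequOOL on each.

For the set $J$ analyzed above, $y^*$ is feasible for some $\zeta$. The solution $y$ chosen for that $\zeta$ satisfies
$$\|T(y^*-y)\|_\infty\le2t+(t/m)\|y^*-y\|_1\le4t\le\tau/2 .$$
Thus $v^*=y_J+T(y^*-y)$ lies in $[-1,1]^k$. Equation (6) holds with $B=W_J$, and $|\det B|\ge m^{-k}$. Theorem 1 now gives the bounds, as in the proof of Theorem 2. The trial succeeds with probability at least $(1-1/e)/2>1/4$. ■

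## Examples

The constants in Algorithm 1 were chosen to keep the proofs short and are too large for direct use, so we report no experiments. Instead we evaluate the cost in three cases.

**Rotated testing functions.** Qian and Yu (2016) test RESOO on low-dimensional functions that are padded with dummy variables and randomly rotated. Such functions fall outside a coordinate-subspace hypothesis. Let $z^*$ maximize $g$. Whenever $\|Uz^*\|_\infty\le1/2$, we may take $x^*=Uz^*$, and then $e^{I(x^*)}\le2^{\|z^*\|^2}$ and $\kappa\le2^k$. For a uniformly random rotation, this condition holds with probability tending to one as $D$ grows.

**Maximizers of a given norm.** Let $\|x^*\|=R$. If the maximizer has $R^2$ coordinates equal to $\pm1$, the cost is $2^{R^2}$. If all its coordinates are $\pm R/\sqrt D$, the cost tends to $e^{R^2/2}$ as $D\to\infty$. Theorem 3 applies to both shapes, so the norm alone does not determine the complexity.

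**Maximizers at a vertex.** Here the cost is $2^D$. By Theorem 3 with $k=1$, no bound in terms of the effective dimension and smoothness alone can hold for all subspaces.

## Conclusion

An unknown effective subspace in a box costs $e^{I(x^*)}$, up to polynomial and conditioning factors, whatever the ambient dimension. RFOO achieves this without knowing the effective dimension, the smoothness, or the position of the maximizer. The cost is multiplicative when $\alpha d_{no}\ge1$, and it can be made additive when $\alpha d_{no}<1$ and the maximizer is interior.

Two questions remain open. One is the true size of the factor $b^{O(k)}$. The other is whether $\kappa$ can be removed when $d_{no}<k/\alpha$ and all maximizers lie on or near the boundary.

## References

Bárány, I., and Lovász, L. 1982. Borsuk's theorem and the number of facets of centrally symmetric polytopes. *Acta Mathematica Academiae Scientiarum Hungaricae* 40:323–329.

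Bartlett, P. L.; Gabillon, V.; and Valko, M. 2019. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In *Proceedings of the 30th International Conference on Algorithmic Learning Theory*.

Cartis, C.; Liang, X.; Massart, E.; and Otemissov, A. 2024. Learning the subspace of variation for global optimization of functions with low effective dimension. arXiv:2401.17825.

Cartis, C.; Massart, E.; and Otemissov, A. 2023. Bound-constrained global optimization of functions with low effective dimensionality using multiple random embeddings. *Mathematical Programming* 198:997–1058.

Charikar, M.; Chen, K.; and Farach-Colton, M. 2002. Finding frequent items in data streams. In *Proceedings of the 29th International Colloquium on Automata, Languages and Programming*.

Doerr, B., and Mayer, S. 2019. The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. arXiv:1903.10223.

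Dyer, M. E.; Füredi, Z.; and McDiarmid, C. 1992. Volumes spanned by random points in the hypercube. *Random Structures and Algorithms* 3:91–106.

Ju, T.; Schaefer, S.; Warren, J.; and Desbrun, M. 2005. A geometric construction of coordinates for convex polyhedra using polar duals. In *Eurographics Symposium on Geometry Processing*.

Letham, B.; Calandra, R.; Rai, A.; and Bakshy, E. 2020. Re-examining linear embeddings for high-dimensional Bayesian optimization. In *Advances in Neural Information Processing Systems 33*.

Munos, R. 2011. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *Advances in Neural Information Processing Systems 24*, 783–791.

Nayebi, A.; Munteanu, A.; and Poloczek, M. 2019. A framework for Bayesian optimization in embedded subspaces. In *Proceedings of the 36th International Conference on Machine Learning*.

Papenmeier, L.; Nardi, L.; and Poloczek, M. 2022. Increasing the scope as you learn: Adaptive Bayesian optimization in nested subspaces. In *Advances in Neural Information Processing Systems 35*.

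Qian, H.; Shu, X.; Xia, X.; Liu, X.; Fu, Y.; Liang, B.; Wang, H.; and Dou, L. 2026. Automated random embedding for practical Bayesian optimization with unknown effective dimension. arXiv:2605.23473.

Qian, H., and Yu, Y. 2016. Scaling simultaneous optimistic optimization for high-dimensional non-convex functions with low effective dimensions. In *Proceedings of the 30th AAAI Conference on Artificial Intelligence*.

Sunkara, R., and Tripathy, A. 2025. Adaptive partitioning schemes for optimistic optimization. In *Proceedings of the 42nd International Conference on Machine Learning*. arXiv:2610.04039.

Wang, Z.; Zoghi, M.; Hutter, F.; Matheson, D.; and de Freitas, N. 2013. Bayesian optimization in high dimensions via random embeddings. In *Proceedings of the 23rd International Joint Conference on Artificial Intelligence*, 1778–1784.

Warren, J. 1996. Barycentric coordinates for convex polytopes. *Advances in Computational Mathematics* 6:97–108.
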